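# Giving up the unit stepsize: local q-superlinear convergence of the SQP method with positive definite secant matrices

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The quasi-Newton SQP method for equality constrained optimization is studied near a solution satisfying the usual regularity and second order sufficient conditions, with no convexity assumption on the Lagrangian. We first show that three customary requirements (positive definite matrices, the secant equation of the Lagrangian, and unit stepsizes) are incompatible with local q-superlinear convergence. A single $C^\infty$ problem in two variables defeats every update formula, for every initial matrix, on an open set of starting points. We then show that it is enough to relax the third requirement. With a line-search that slightly shortens the unit step when this step is too successful, the SQP method with Powell's damped BFGS update converges locally and q-superlinearly. The update is left unchanged. The initial positive definite matrix is arbitrary, the size of the neighborhood depends on it, and nothing is assumed on the later matrices.

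**Key words:** BFGS formula, equality constrained optimization, line-search, Powell's correction, sequential quadratic programming, superlinear convergence.

**Abbreviated title:** Unit stepsizes and superlinear convergence in SQP.

**AMS Subject Classification:** primary: 65K05; secondary: 90C30, 90C53, 90C55.

## 1 Introduction

This paper deals with the speed of convergence of quasi-Newton methods for the problem

$$\min f(x)\quad\text{subject to}\quad c(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^m$, and $1\le m<n$. Let $A(x)$ be the Jacobian matrix of $c$ and $\ell(x,\lambda)=f(x)+\lambda^\top c(x)$ the Lagrangian. We call $x_*$ a *regular solution* when $f$ and $c$ have Lipschitz continuous second derivatives near $x_*$, the matrix $A_*=A(x_*)$ has full rank, and there is a multiplier $\lambda_*$ such that

$$c(x_*)=0,\qquad \nabla_x\ell(x_*,\lambda_*)=0,\qquad h^\top L_*h>0\ \text{ if } A_*h=0,\ h\ne0 . \tag{1.2}$$

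Here $L_*=\nabla^2_{xx}\ell(x_*,\lambda_*)$. This matrix may be indefinite.

Given $x_k$ and a symmetric matrix $M_k$, the sequential quadratic programming (SQP) method computes $(d_k,\lambda_k)$ from

$$\nabla f(x_k)+M_kd_k+A(x_k)^\top\lambda_k=0,\qquad c(x_k)+A(x_k)d_k=0, \tag{1.3}$$

and moves to $x_{k+1}=x_k+\alpha_kd_k$. The next matrix is built from

$$\delta_k=x_{k+1}-x_k,\qquad \gamma_k^\ell=\nabla_x\ell(x_{k+1},\lambda_k)-\nabla_x\ell(x_k,\lambda_k).$$

By analogy with unconstrained optimization, one would like to have three properties:

- **(P)** the matrices $M_k$ are positive definite;
- **(S)** the secant equation $M_{k+1}\delta_k=\gamma_k^\ell$ holds, at least when the curvature $\gamma_k^{\ell\top}\delta_k$ is safely positive;
- **(U)** $\alpha_k=1$ near the solution.

When $L_*$ is positive definite, they are compatible with local q-superlinear convergence, that is, with $\|x_{k+1}-x_*\|=o(\|x_k-x_*\|)$ (Han [10]; Boggs, Tolle, and Wang [3]). For a general $L_*$, this rate is known for updates that abandon (P) (see [10, 2]). It is also known when (S) is abandoned and $M_k$ approximates the Hessian of an augmented Lagrangian, whose parameter must exceed a problem dependent threshold (Tapia [17]; Byrd, Tapia, and Zhang [8]).

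Practical algorithms try to keep the three properties. They use the BFGS formula

$$M_{k+1}=M_k-\frac{M_k\delta_k\delta_k^\top M_k}{\delta_k^\top M_k\delta_k}+\frac{\gamma_k\gamma_k^\top}{\gamma_k^\top\delta_k} \tag{1.4}$$

and correct $\gamma_k^\ell$ only when its curvature is insufficient. Powell [13] fixes $\eta\in(0,1)$ and takes

$$\gamma_k=\theta_k\gamma_k^\ell+(1-\theta_k)M_k\delta_k, \tag{1.5}$$

with the largest $\theta_k\in(0,1]$ for which $\gamma_k^\top\delta_k\ge\eta\,\delta_k^\top M_k\delta_k$. He obtained an r-superlinear rate [14], assuming convergence of the iterates, unit stepsizes, and bounds on the matrices. The practical rule of [8] adds an augmentation term when needed. Armand and Gilbert [1] combine such a term with a piecewise line-search, on the principle that the search should help deliver a good pair $(\gamma_k,\delta_k)$. They give the gap between Powell's rate and the q-superlinear rate as one of their motivations, and they leave the speed of their own algorithm open.

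We prove two complementary results.

The first one (Theorem 3.2) says that no update formula can close this gap under (P), (S), and (U). There is a $C^\infty$ problem in $\mathbb R^2$, with a regular solution, on which every method having these properties fails to converge q-superlinearly. For each $M_0$, the failure occurs on an open set of starting points that accumulates at $x_*$ and does not depend on the method. The same construction shows that the algorithm of [1] is not q-superlinearly convergent in general (Corollary 3.3).

The second one (Theorem 5.2) says that the gap can be closed by the line-search alone. We keep the direction (1.3) and the update (1.4)–(1.5), and we add a test that replaces the unit stepsize by $1-\|d_k\|^{1/3}$ when $x_k+d_k$ is exceptionally accurate. For every regular solution and every positive definite $M_0$, the resulting method converges q-superlinearly from all sufficiently close starting points. Neither convergence of the iterates nor boundedness of the matrices is assumed, and there is no augmentation parameter.

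Both results come from the same mechanism. A very accurate step removes the error tangent to the constraints, so that the next step is transversal. If $L_*$ is indefinite, a positive definite matrix satisfying the secant equation along a transversal step may be forced to have the wrong tangential curvature. A slow step then follows. Stopping slightly short prevents the change of direction.

The closest published examples of irregular convergence are those of Byrd [5] and Yuan [19] for reduced Hessian methods, where the mixed second derivatives are ignored. See also Wu, Wang, and Hu [18] for stabilized SQP with exact Hessians, and Liu, Li, and Wen [11] for smooth perturbations of a quadratic function used to bound the order of BFGS. The benefit of a tangential approach to the solution is discussed in [2]. Comparisons between transversal and tangential quantities serve in [12, 7] to skip updates, and in [1] to launch the piecewise search. Here such a comparison selects the stepsize.

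Section 2 fixes the notation and gives basic estimates. The negative result is proved in Section 3. The line-search is introduced in Section 4 and the convergence of the method is established in Section 5.

## 2 Background material and notation

The conventions of this section are used in Sections 4 and 5. Section 3 is independent of them.

Let $x_*$ be a regular solution. Let $g(x)$ be the orthogonal projection of $\nabla f(x)$ on the null space of $A(x)$, and put

$$\rho(x)=\|g(x)\|+\|c(x)\|.$$

By (1.2), the derivative of $(g,c)$ at $x_*$ is injective. Hence, near $x_*$, the residual $\rho(x)$ lies between two positive multiples of $\|x-x_*\|$.

Write $L=L_*$ and $A=A_*$, and choose $r\ge0$ such that $L+rA^\top A$ is positive definite. The number $r$ appears only in the proofs. Formulae (1.3)–(1.5) are invariant under affine changes of variables, and our analysis uses the stepsize test only through estimates that are valid up to constant factors. We may therefore work in variables for which

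$$x_*=0,\qquad L=I-rA^\top A .$$

If $P$ is the orthogonal projector on the null space of $A$, then $PL=P$ and $(I-P)x=O(\|Ax\|)$.

We often drop the index $k$ and write $+$ for $k+1$. Set

$$e=\|x\|,\qquad \tau=\frac{\|Ax\|}{e},\qquad s=\frac{d}{\|d\|},\qquad y=\frac{\gamma^\ell}{\|\delta\|},\qquad q=s^\top Ms .$$

Since the matrices are not known to be bounded, we keep track of

$$K=K(M)=\max(2,\|M\|,\|M^{-1}\|).$$

The notation $a=\tilde O(b)$ means $\|a\|\le K^{p_0}b$, with an exponent $p_0$ depending only on the problem and on the constants of the algorithm. An iterate is *close* if $e\le K^{-p}$, where $p$ is another such exponent, large enough for the finitely many estimates below. Increasing $p$ does not affect the exponents $p_0$. Thus, at a close iterate, a term $\tilde O(e^{1/3})$ can be supposed smaller than a prescribed negative power of $K$.

**Lemma 2.1.** *At a close iterate, and for any stepsize in $(0,1]$, we have $d=\tilde O(e)$, $e=\tilde O(\|d\|)$, $\lambda-\lambda_*=\tilde O(e)$, and*

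$$x+d=P(I-M)d+\tilde O(e^2), \tag{2.1}$$

$$x+d=\tilde O\big(\|P(M-I)x\|+e^2\big), \tag{2.2}$$

$$y=Ls+\tilde O(e)=s+\tilde O(\tau+e). \tag{2.3}$$

**Proof.** The pair $(d,\lambda-\lambda_*)$ solves a linear system whose right hand side is $O(e)$ and whose matrix has an inverse of norm $\tilde O(1)$. It is therefore $\tilde O(e)$. Expanding (1.3) gives

$$Lx+Md+A^\top(\lambda-\lambda_*)=\tilde O(e^2),\qquad A(x+d)=\tilde O(e^2).$$

Applying $P$ to the first relation and using the second one, we get (2.1). This implies $e=\tilde O(\|d\|)$.

With $z=x+d$, we have $z=Pz+\tilde O(e^2)$, and (2.1) becomes $PMPz=P(M-I)x+\tilde O(e^2)$. This yields (2.2). Finally, the Hessian of $\ell(\cdot,\lambda)$ is $L+\tilde O(e)$ along the step, and $As=\tilde O(\tau+e)$, which gives (2.3). □

The update (1.4)–(1.5) can be written $M_+=\mathcal U(M,s,y)$, where

$$\mathcal U(M,s,y)=M-\frac{Mss^\top M}{q}+\frac{\hat y\hat y^\top}{s^\top\hat y},\qquad \hat y=\theta y+(1-\theta)Ms,$$

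$$\theta=\frac{(1-\eta)q}{\max\big((1-\eta)q,\ q-s^\top y\big)} .$$

We have $\mathcal U(M,s,Ms)=M$ and

$$M_+s=\hat y,\qquad s^\top\hat y=\max(s^\top y,\eta q),\qquad \det M_+=\frac{s^\top\hat y}{q}\det M\ge\eta\det M. \tag{2.4}$$

All the denominators above are bounded below by a multiple of $1/K$. Consequently, for vectors $y$ and $y'$ that are $\tilde O(1)$,

$$K\big(\mathcal U(M,s,y)\big)=\tilde O(1),\qquad \mathcal U(M,s,y)-\mathcal U(M,s,y')=\tilde O(\|y-y'\|). \tag{2.5}$$

## 3 The obstruction

### 3.1 A staircase problem

Fix $t\in(0,\frac14]$. Define two rapidly decreasing sequences by

$$b_1=\tfrac14,\qquad \varphi_j=b_j^{\,j+1},\qquad b_{j+1}=\varphi_j^3,$$

and put $D_j=\varphi_j-\varphi_{j+1}$. Let $\chi:\mathbb R\to[0,1]$ be a $C^\infty$ function equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, and set

$$\varphi(u)=\sum_{j\ge1}D_j\,\chi(|u|/b_j).$$

The derivative of order $i$ of the $j$th term is $O(b_j^{\,j+1-i})$, and each term vanishes near $0$. Hence $\varphi$ is $C^\infty$ and vanishes at $0$ with all its derivatives. With $x=(u,v)$, consider

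$$f(x)=\tfrac12u^2-\tfrac12v^2-\int_0^u\varphi,\qquad c(x)=v-t\varphi(u). \tag{3.1}$$

The origin is a regular solution, with $\lambda_*=0$, $A_*=(0,1)$, and $L_*=\operatorname{diag}(1,-1)$.

On the strip $\Omega_j=\{2b_j<|u|<b_{j-1}\}$, $j\ge2$, the function $\varphi$ has the constant value $\varphi_j$. Put $z_j=\varphi_j(1,t)$, a point of $\Omega_{j+1}$. For $x\in\Omega_j$, write $x=z_j+(U,V)$. Then

$$\nabla f(x)=(U,-v),\qquad c(x)=V,\qquad A(x)=(0,1).$$

If $(a,\beta)$ is the first row of $M$, the SQP direction $d=(d_u,d_v)$ is

$$d_v=-V,\qquad d_u=-(U+\beta d_v)/a. \tag{3.2}$$

If moreover $x+d\in\Omega_i$, then, whatever multiplier is used,

$$\gamma^\ell=(d_u+\varphi_j-\varphi_i,\ -d_v). \tag{3.3}$$

### 3.2 Arbitrary update formulae

We call a pair $(\gamma,\delta)$ *safe* if

$$|\delta_v|\le2t|\delta_u|\qquad\text{and}\qquad\|\gamma-\delta\|\le3t\|\delta\|.$$

A safe pair satisfies $\gamma^\top\delta\ge\|\delta\|^2/4$. When $t$ is small, its displacement is almost tangent to the constraint and $\gamma$ is almost equal to $\delta$. The secant equation will be imposed on such pairs only. Positive definiteness enters through the following observation.

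**Lemma 3.1.** *If $M$ is symmetric positive definite and $M\delta=\gamma$ with $\delta\ne0$, then $a\ge\gamma_u^2/\gamma^\top\delta$. In particular, if $\gamma=L_*\delta$, then $1-1/a\ge(\delta_v/\delta_u)^2$.*

**Proof.** Apply the Cauchy–Schwarz inequality for $M$ to the vectors $(1,0)$ and $\delta$. □

**Theorem 3.2.** *Consider problem (3.1) and let $M_0$ be any symmetric positive definite matrix. There is an open set $\mathcal O$, having $x_*$ in its closure, with the following property. Suppose that $x_0\in\mathcal O$, that $x_{k+1}=x_k+d_k$ for all $k$, and that $M_1,M_2,\dots$ are any symmetric positive definite matrices such that $M_{k+1}\delta_k=\gamma_k^\ell$ whenever $(\gamma_k^\ell,\delta_k)$ is safe. Then all the pairs are safe, $x_k\to x_*$, and*

$$\limsup_{k\to\infty}\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}\ge t^2 .$$

*The same conclusions hold for some feasible starting points arbitrarily close to $x_*$.*

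**Proof.** Throughout, $j$ is large and $o(1)$ refers to $j\to\infty$, uniformly in the choice of the matrices. Since $\varphi_j\le b_j=\varphi_{j-1}^3$ and $\varphi_{j-1}^{1/2}=b_{j-1}^{\,j/2}$, a point $z_j+(U,V)$ belongs to $\Omega_j$ as soon as

$$\tfrac{t^2}{10}\,\varphi_{j-1}^{5/2}\le|U|\le\varphi_{j-1}^{1/2}. \tag{3.4}$$

Let us say that $(x,M)$ is *at level $j$* if

$$x=z_j+(U,0),\qquad \varphi_{j-1}^{5/2}\le|U|\le\varphi_{j-1}^{1/2},\qquad 1-1/a\ge t^2/10 .$$

We show that three iterations lead from level $j$ to level $j+1$.

*First iteration.* By (3.2), $d_v=0$ and $U$ is multiplied by $1-1/a$. The new point is in $\Omega_j$ by (3.4), so that $\gamma^\ell=d$. The pair is safe, and the secant equation forces the first row of the new matrix to be $(1,0)$. Since $\|z_j\|=o(\varphi_{j-1}^{5/2})$, the error is multiplied by $(1-1/a)(1+o(1))$.

*Second iteration.* By (3.2), the new point is exactly $z_j$. By (3.3), $\gamma^\ell=(1+h)d$ with $h=D_j/d_u$. As $b_j\le|d_u|\le\frac12$ and $\varphi_j/2\le D_j\le\varphi_j$, we have

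$$\varphi_j\le|h|\le b_j^{\,j}.$$

The pair is safe, and the first row becomes $(1+h,0)$.

*Third iteration.* The point $z_j$ lies in $\Omega_{j+1}$, where its coordinates are $(U,V)=D_j(1,t)$. Hence

$$d=-D_j\Big(\frac1{1+h},\ t\Big),\qquad z_j+d=z_{j+1}+\Big(\frac{D_jh}{1+h},\ 0\Big).$$

The new value of $|U|$ lies between $\varphi_j^2/4$ and $\varphi_j$. The new point is thus in $\Omega_{j+1}$, we have $\gamma^\ell=L_*d$, and the pair is safe. Lemma 3.1 gives $1-1/a\ge t^2(1+h)^2$ for the new matrix. We are at level $j+1$.

It follows that a run reaching a sufficiently high level converges to $x_*$, and that every third error ratio is at least $t^2+o(1)$. It remains to reach a level. Let $(a_0,\beta_0)$ be the first row of $M_0$.

Suppose first that $(a_0,\beta_0)\ne(1,0)$. Choose a closed ball, of positive radius, of vectors $\bar d$ satisfying

$$t/3<\bar d_v/\bar d_u<t/2,\qquad a_0\bar d_u+\beta_0\bar d_v\ne0,\qquad (a_0-1)\bar d_u+\beta_0\bar d_v\ne0,$$

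and take

$$x_0=z_j-\varphi_{j-1}\big(a_0\bar d_u+\beta_0\bar d_v,\ \bar d_v\big). \tag{3.5}$$

Then $x_0\in\Omega_j$, $d_0=\varphi_{j-1}\bar d$, and $x_1=z_j+(U,0)$, where $|U|/\varphi_{j-1}$ is bounded above and away from zero. The pair is safe, and Lemma 3.1 shows that $(x_1,M_1)$ is at level $j$.

If $(a_0,\beta_0)=(1,0)$, use (3.5) without the third condition on $\bar d$, and put $t_0=\bar d_v/\bar d_u$. Now $x_1=z_j$ and the pair is safe. By (3.3) and Lemma 3.1, the first row of $M_1$ satisfies $a+\beta t_0=1+o(1)$ and $1-1/a\ge t^2/10$. By (3.2), the next step is $-D_j(\zeta,t)$, with

$$\zeta=\frac1a+\Big(1-\frac1a\Big)\frac t{t_0}+o(1)\in\Big[1+\frac{t^2}{10}+o(1),\ 3+o(1)\Big].$$

Hence $x_2=z_{j+1}+(D_j(1-\zeta),0)$ and the pair is safe. By Lemma 3.1, $(x_2,M_2)$ is at level $j+1$.

In both cases, $\mathcal O$ is the set of points (3.5) with $\bar d$ interior to the ball and $j$ large.

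Finally, the point $x_0=z_j+(\varphi_{j-1},0)$ is feasible. If $a_0=1$, the run from this point begins with the second iteration above. Otherwise, it begins with a step in $\Omega_j$ that multiplies $U$ by the fixed nonzero number $1-1/a_0$ and sets the first row to $(1,0)$. The second iteration then follows. □

### 3.3 Consequences for existing algorithms

Three algorithms are compared in [1]: Powell's, that of Byrd, Tapia, and Zhang, and the piecewise line-search algorithm of [1, Section 5.2]. We take them with the merit function and the parameter rules of that paper. On the strips, the tangent basis is $(1,0)^\top$ and the right inverse of $A(x)$ is $(0,1)^\top$.

**Corollary 3.3.** *Fix the constants of these three algorithms, take $M_0=I$, and let $t$ be sufficiently small. For an open set of starting points having $x_*$ in its closure, the three algorithms applied to (3.1) accept all the unit stepsizes and never correct $\gamma_k^\ell$. They generate the same iterates, which converge to $x_*$, but not q-superlinearly.*

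**Proof.** Consider the run of Theorem 3.2 with the uncorrected BFGS formula. We check that it passes all the tests of the three algorithms. Its pairs satisfy $|\delta_v|\le2t|\delta_u|$ and $\gamma=((1+o(1))\delta_u,-\delta_v)$. In dimension two, (1.4) reads

$$M_+=\frac{\gamma\gamma^\top}{\gamma^\top\delta}+\frac{\det M}{\delta^\top M\delta}\,\delta^\perp\delta^{\perp\top},\qquad\delta^\perp=(-\delta_v,\delta_u).$$

As long as $\det M\le2$, an induction gives, with absolute constants, $\|M\|=O(1)$ and

$$a=1+O(t^2),\quad \beta=O(t),\quad \delta^\top M\delta=(1+O(t^2))\delta_u^2,\quad \gamma^\top\delta=(1+O(t^2))\delta_u^2. \tag{3.6}$$

The two initial iterations multiply $\det M$ by $1+O(t^2)$. In each later cycle, $\det M/a$ is unchanged by the first two iterations. At the third one $M$ is diagonal and $a_+\ge1$, so that $\det M/a$ is multiplied by at most $\gamma^\top\delta/\delta_u^2<1$. Hence $\det M\le2$ and (3.6) hold throughout.

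By (3.6), Powell's rule gives $\theta=1$ and the rule [1, (1.12)] gives a zero augmentation parameter.

The reduced gradient is $U=-(Md)_u=-(1+O(t^2))\delta_u$, and its next value is $U+\gamma_u=O(t^2)\delta_u$. The reduced Wolfe condition [1, (3.4)] therefore holds. The transversal component $\delta^{\rm A}=\delta_v(-\beta/a,1)$ satisfies $\gamma^\top\delta^{\rm A}=O(t^2)\delta_u^2$, so that [1, (3.17)] holds as well. The augmentation parameter is again zero, and the vector [1, (3.2)] is $\gamma^\ell$.

Finally, let $\Theta=f+\mu c+\sigma|c|$ be the merit function. The multipliers $\lambda_k$ are uniformly $o(1)$, so the rules of [1] keep $\mu$ and $\sigma$ bounded. They also ensure $\Theta'(x;d)\le-d^\top Md$. We have

$$\Theta(x+d)-\Theta(x)=\Theta'(x;d)+\tfrac12d^\top L_*d+o(\|d\|^2).$$

Indeed, the remainder is zero when the step stays in one component of a strip $\Omega_j$. For the other steps from $\Omega_j$, it is $O(\varphi_j)=o(b_j^2)$, while $\|d\|\ge b_j$. With (3.6), this gives the Armijo condition for any fixed constant less than $\frac12$, if $t$ is small. □

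## 4 The line-search

### 4.1 Outline of the algorithm

In Theorem 3.2, the damage is done by the second iteration of the cycle, after which the constraint accounts for a fixed fraction of the residual $\rho$. Step 2 below detects this event. Sufficient decrease is measured with the nondifferentiable augmented Lagrangian used by Bonnans [4] and in [1].

**ALGORITHM**

0. Choose $\eta\in(0,1)$, $\omega\in(0,\frac12)$, $\nu\in(0,1)$, $\bar\sigma\ge0$, a point $x_0$, and a symmetric positive definite matrix $M_0$. Set $k=0$.

1. Stop if $\rho(x_k)=0$. Otherwise, compute $(d_k,\lambda_k)$ from (1.3) and set $\varepsilon_k=\min(\frac12,\|d_k\|^{1/3})$.

2. Set $\bar\alpha_k=1$ if
$$\|c(x_k+d_k)\|\le\varepsilon_k\,\rho(x_k+d_k), \tag{4.1}$$
and $\bar\alpha_k=1-\varepsilon_k$ otherwise.

3. Choose $\mu_k$ and $\sigma_k$ with $\|\lambda_k-\mu_k\|\le\sigma_k\le\bar\sigma\varepsilon_k$, and let $\Theta_k=\ell(\cdot,\mu_k)+\sigma_k\|c(\cdot)\|$. Take $\alpha_k=\bar\alpha_k$ if this stepsize satisfies
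$$\Theta_k(x_k+\alpha d_k)\le\Theta_k(x_k)+\omega\alpha\,\Theta_k'(x_k;d_k). \tag{4.2}$$
Otherwise, take the first of $\bar\alpha_k/2,\ \bar\alpha_k/4,\dots$ that satisfies (4.2) and
$$\rho(x_k+\alpha d_k)\ge\nu\rho(x_k). \tag{4.3}$$

4. Set $x_{k+1}=x_k+\alpha_kd_k$ and compute $M_{k+1}$ by (1.4)–(1.5). Increase $k$ and return to Step 1.

An iteration is called *full* if $\alpha_k=1$, *shortened* if $\alpha_k=\bar\alpha_k<1$, and *backtracked* if $\alpha_k<\bar\alpha_k$. Condition (4.3) prevents a backtracked step from being exceptionally accurate by accident. From (1.3),

$$\Theta_k'(x_k;d_k)=-d_k^\top M_kd_k+(\lambda_k-\mu_k)^\top c(x_k)-\sigma_k\|c(x_k)\|\le-d_k^\top M_kd_k<0 .$$

Hence (4.2) and (4.3) hold for all small $\alpha$, and Step 3 is finite.

### 4.2 Backtracked and shortened iterations

Put $\kappa=\frac32-\omega>1$.

**Lemma 4.1.** *An iteration starting from a close iterate can be backtracked only if $s^\top Ls>\kappa q$.*

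**Proof.** For $\alpha\in(0,1]$, we have $\|c(x+\alpha d)\|\le(1-\alpha)\|c(x)\|+O(\alpha^2\|d\|^2)$. Expanding $\ell(\cdot,\mu)$ to second order, we obtain

$$\Theta(x+\alpha d)-\Theta(x)-\omega\alpha\Theta'(x;d)\le\alpha\|d\|^2\Big(-(1-\omega)q+\frac\alpha2s^\top Ls+O(\sigma)+\tilde O(e)\Big).$$

If $s^\top Ls\le\kappa q$, the first two terms in the parentheses add up to at most $-\frac12(\frac12-\omega)q$. Since $q\ge1/K$ and $\sigma=\tilde O(e^{1/3})$, condition (4.2) holds. □

The next lemma gives the purpose of the shortening: the following direction is almost parallel to the current one.

**Lemma 4.2.** *After a shortened iteration starting from a close iterate, we have $0<e_+\le e^{5/4}$ and*

$$s_+=s+\tilde O(e^{1/3}),\qquad \tau_+=\tau+\tilde O(e^{1/3}),\qquad x_++d_+=\tilde O(e^{1/3})\,e_+ . \tag{4.4}$$

*Moreover, the next iteration is not backtracked.*

**Proof.** Since (4.1) fails and $c(x+d)=O(\|d\|^2)$, we have $x+d=\tilde O(e^{5/3})$. With (2.1), this gives

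$$x/e=-s+\tilde O(e^{2/3}),\qquad P(M-I)s=\tilde O(e^{2/3}).$$

Next, $x_+=-\varepsilon d+\tilde O(e^{5/3})$, and both $\varepsilon\|d\|/e^{4/3}$ and its inverse are $\tilde O(1)$. Therefore $0<e_+\le e^{5/4}$ and

$$x_+/e_+=-s+\tilde O(e^{1/3}).$$

This proves the estimate of $\tau_+$.

The vector $M_+s$ is a convex combination of $Ms$ and $y$, and $Py=Ps+\tilde O(e)$ by (2.3). Thus $P(M_+-I)s=\tilde O(e^{2/3})$, whether or not the correction is active. Since $K_+=\tilde O(1)$, we can apply (2.2) at $x_+$. We get $x_++d_+=\tilde O(e^{1/3})e_+$, and hence $s_+=s+\tilde O(e^{1/3})$.

Finally, (2.4) gives $s^\top M_+s\ge s^\top y$, so that $q_+\ge s_+^\top Ls_+-\tilde O(e^{1/3})$. As $1/q_+=\tilde O(1)$, we have $s_+^\top Ls_+\le\kappa q_+$, and Lemma 4.1 applies. □

### 4.3 Two measures of the matrices

Following the approach of Byrd and Nocedal [6], we monitor the updates with scalar functions. The first one accepts an indefinite $L$. If $\xi_1,\dots,\xi_n$ are the eigenvalues of $M^{-1}L$, which are real, let

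$$\Phi(M)=\sum_{i=1}^n\ln\max(1,\xi_i).$$

This function is continuous and nonnegative. The next lemma is in the spirit of Fletcher's eigenvalue monotonicity result [9].

**Lemma 4.3.** *If $s^\top Ls\ge q$ and $\hat M=\mathcal U(M,s,Ls)$, then $\Phi(\hat M)\le\Phi(M)-\ln(s^\top Ls/q)$.*

**Proof.** The correction is inactive, so that $\hat Ms=Ls$. Let $E$ be the sum of the eigenspaces of $\hat M^{-1}L$ associated with eigenvalues at least $1$. It contains $s$. Denote by the index $E$ the restriction of a quadratic form to $E$, in a fixed basis. Then $L_E$ is positive definite and $\hat M_E$ is the BFGS update of $M_E$. Consequently,

$$\Phi(\hat M)=\ln\frac{\det L_E}{\det\hat M_E}=\ln\frac{\det L_E}{\det M_E}-\ln\frac{s^\top Ls}{q}.$$

The eigenvalues of $M_E^{-1}L_E$ are positive. By the min-max principle, the $i$th largest of them does not exceed the $i$th largest eigenvalue of $M^{-1}L$. The first term on the right is thus at most $\Phi(M)$. □

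The second function is twice the S-divergence [16] between $M$ and $I$:

$$\Psi(M)=2\ln\det\frac{M+I}2-\ln\det M .$$

It is the sum, over the eigenvalues $\xi$ of $M$, of $\psi(\xi)=\ln\frac{(1+\xi)^2}{4\xi}\ge0$. Hence

$$\ln(K/4)\le\Psi(M)\le n\ln K,\qquad\nabla\Psi(M)=\tilde O(1). \tag{4.5}$$

We need the logarithmic growth of $\Psi$, because Powell's correction may first make the matrices exponentially large. Logarithmic dependence on the conditioning was obtained for unconstrained BFGS by Rodomanov and Nesterov [15]. We also borrow from them the idea of measuring the secant error in a metric defined by the updated matrix.

In an orthonormal basis whose first vector is $s$, write

$$M=\begin{pmatrix}q&w^\top\\ w&S+ww^\top/q\end{pmatrix},\qquad W=w^\top(I+S)^{-1}w, \tag{4.6}$$

where $S$ is positive definite. Set $\Delta(M,s)=\Psi(M)-\Psi(\mathcal U(M,s,s))$.

**Lemma 4.4.** *If $\eta q\le1$, then $\mathcal U(M,s,s)=\operatorname{diag}(1,S)$ and*

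$$\Delta(M,s)=\psi(q)+2\ln\Big(1+\frac W{q(1+q)}\Big).$$

*If $\eta q>1$, then $\Delta(M,s)\ge\psi(\eta)>0$.*

**Proof.** Computing $\det M$ and $\det(M+I)$ by Schur complements gives

$$\Psi(M)=\psi(q)+2\ln\Big(1+\frac W{q(1+q)}\Big)+\Psi(S). \tag{4.7}$$

The updated matrix has the form (4.6) with the same $S$. If $\eta q\le1$, the pair $(q,w)$ becomes $(1,0)$, which proves the first claim.

If $\eta q>1$, this pair becomes $(\eta q,(1-\theta)w)$, where $1-\theta=(\eta q-1)/(q-1)\le\eta$. Since $\eta(1+q)\le1+\eta q$, the second term of (4.7) does not increase. The first one decreases by $\psi(q)-\psi(\eta q)$. This is an increasing function of $q$, equal to $\psi(\eta)$ at $q=1/\eta$. □

## 5 Convergence results

In this section $x_*$ is a regular solution. Reaching $x_*$ in finitely many iterations is counted as q-superlinear convergence, and this case is ignored in the proofs.

### 5.1 Almost tangential starting points

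We begin with starting points for which $\tau_0$ is small. The numbers $\tau_k$ will remain small, but they need not tend to zero. We handle this through an alternative. After a full iteration, the displacement is very nearly tangential. After a shortened one, it very nearly repeats the previous direction, so that the update hardly changes the matrix.

**Proposition 5.1.** *There is a constant $C$, depending only on the problem and on the constants of the algorithm, with the following property. If*

$$\max(e_0,\tau_0)\le\exp(-C\ln^2K_0),$$

*then $x_k\to x_*$ q-superlinearly, the matrices $M_k$ and $M_k^{-1}$ are bounded, and $\gamma_k^{\ell\top}\delta_k>0$ for all $k$. Only finitely many iterations are backtracked or have $\theta_k<1$.*

**Proof.** Choose $b\in(0,\frac1{24}]$ such that $\eta(1+b)<1<\kappa(1-b)$. By Lemma 4.4, there is a $\bar\Delta\in(0,1]$ such that

$$\Delta(M,s)\le\bar\Delta\quad\Longrightarrow\quad|q-1|\le b\ \text{ and }\ W\le b^2.$$

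Call iteration $k$ *good* if $\Delta_k=\Delta(M_k,s_k)\le\bar\Delta$, and *bad* otherwise. Put

$$\Psi_k=\Psi(M_k),\qquad \bar K=32K_0^n,\qquad N=2(\Psi_0+2)/\bar\Delta .$$

By (4.5), $N=O(\ln K_0)$, and $\Psi(M)\le\Psi_0+2$ implies $K(M)\le\bar K$. In this proof, $\tilde O$ refers to $\bar K$.

For a sufficiently large fixed $p$, and then a sufficiently large $C$, we prove by induction that

$$\max_{i\le k}K_i\le\bar K,\qquad \max_{i\le k}\tau_i+\sum_{i\le k}e_i^{1/3}\le\bar K^{-p}. \tag{5.1}$$

This is true for $k=0$. Suppose that it holds for some $k$.

*The matrices.* For $i\le k$, (2.3), (2.5), and (4.5) give

$$M_{i+1}=\mathcal U(M_i,s_i,s_i)+\tilde O(\tau_i+e_i),\qquad \Psi_{i+1}=\Psi_i-\Delta_i+\tilde O(\tau_i+e_i). \tag{5.2}$$

By the choice of $p$, the last remainder is at most $\bar\Delta/4$, and $s_i^\top y_i\ge\eta(1+b)>0$. A good iteration therefore has $\theta_i=1$. It is not backtracked either, by Lemma 4.1, because $s_i^\top Ls_i\le1<\kappa q_i$.

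Suppose that iteration $i-1$ is good. If it is full, then (4.1) gives $\tau_i=\tilde O(e_{i-1}^{1/3})$, and

$$\Psi_{i+1}\le\Psi_i-\Delta_i+\tilde O(e_{i-1}^{1/3}). \tag{5.3}$$

If it is shortened, then $M_is_{i-1}=y_{i-1}$, (2.3), and (4.4) give $y_i=M_is_i+\tilde O(e_{i-1}^{1/3})$. By (2.5), $M_{i+1}=M_i+\tilde O(e_{i-1}^{1/3})$, and

$$\Psi_{i+1}\le\Psi_i+\tilde O(e_{i-1}^{1/3}). \tag{5.4}$$

Let $B$ be the number of bad iterations among $0,\dots,k$. By (5.2), each of them lowers $\Psi$ by at least $3\bar\Delta/4$. At most $B+1$ good iterations are not preceded by a good one, and each of these raises $\Psi$ by at most $\bar\Delta/4$. By (5.1), (5.3), and (5.4), the other iterations raise it by at most $1$ in total. Hence

$$0\le\Psi_{k+1}\le\Psi_0+2-B\bar\Delta/2 .$$

This proves that $K_{k+1}\le\bar K$ and $B\le N$.

*The errors.* We claim that $\|d_{i+1}\|\le\frac12\|d_i\|$ when $i<k$ and the iterations $i$ and $i+1$ are both good. If iteration $i$ is shortened, this follows from Lemmas 2.1 and 4.2.

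Suppose that it is full, and drop the index $i$. Relation (2.1), written at $x$ and at $x_+$, gives

$$x_+=P(I-M)d+\tilde O(e^2),\qquad d_+=Pd_++\tilde O(e^2),\qquad PM_+d_+=-x_++\tilde O(e^2).$$

Thus $d_+^\top M_+d_+=d_+^\top(M-I)d+\tilde O(e^3)$. With $\zeta=\|d_+\|/\|d\|$, this reads

$$q_+\zeta^2=\zeta\,s_+^\top(M-I)s+\tilde O(e).$$

Let $\hat M=\mathcal U(M,s,s)=\operatorname{diag}(1,S)$. By (5.2) and $q_+\le1+b$, we have $s_+^\top\hat Ms_+\le2$. The Cauchy–Schwarz inequality for $I+\hat M$ yields

$$\big(s_+^\top(M-I)s\big)^2\le\big(1+s_+^\top\hat Ms_+\big)\Big(\frac{(q-1)^2}2+W\Big)\le9b^2 .$$

Therefore $\zeta^2/2\le\zeta/8+\tilde O(e)$, which forces $\zeta\le\frac12$.

At most $2N$ indices $i<k$ escape this claim. For every index, $e_{i+1}=\tilde O(e_i)$, and $e_i$ and $\|d_i\|$ agree up to factors $\tilde O(1)$. Hence, for a constant $C_1$,

$$e_i\le\bar K^{C_1N}2^{-i}e_0,\qquad i\le k+1. \tag{5.5}$$

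*The angles.* After a full or a shortened iteration, (4.1) or (4.4) gives $\tau_{i+1}\le\tau_i+\tilde O(e_i^{1/3})$. After a backtracked one, we have $Ax_{i+1}=(1-\alpha_i)Ax_i+\tilde O(e_i^2)$, and $e_i=O(e_{i+1})$ by (4.3). Hence $\tau_{i+1}=O(\tau_i)+\tilde O(e_i)$. This last case occurs at most $N$ times. Using (5.5), we get, for a constant $C_2$,

$$\max_{i\le k+1}\tau_i+\sum_{i\le k+1}e_i^{1/3}\le\bar K^{C_2N}\big(\tau_0+e_0^{1/3}\big).$$

Since $N\ln\bar K=O(\ln^2K_0)$, the right hand side is at most $\bar K^{-p}$ if $C$ is large enough. The induction is complete.

*The speed of convergence.* We now know that $x_k\to x_*$, that the matrices and their inverses are bounded, and that all the iterations but at most $N$ are good. In particular, $\alpha_k\to1$. It remains to show that $x_k+d_k=o(e_k)$.

Along the indices that follow a shortened iteration, this is contained in (4.4). Along those that follow a full iteration, summing (5.3) and (5.4) shows that $\Delta_k$ is summable. For these indices, Lemma 4.4 and the boundedness of the matrices give $(M_k-I)s_k\to0$, and (2.1) concludes the proof. □

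**Remark.** In this proposition, the correction (1.5) can be removed altogether. Indeed, (2.5) is then used only for vectors $y$ close to $s$ or to $Ms$. They satisfy $s^\top y\ge\frac12\min(1,q)$, so that (2.5) holds for the plain BFGS formula. The first case of Lemma 4.4 applies for every $q$, and the rest of the proof is unchanged.

A feasible point satisfies $\tau_0=O(e_0)$. Thus, from feasible points close enough to $x_*$, the line-search alone keeps the plain BFGS matrices of the Lagrangian positive definite and gives q-superlinear convergence. By Theorem 3.2, unit stepsizes do not give this rate in general.

### 5.2 Arbitrary starting points near the solution

**Theorem 5.2.** *Let $x_*$ be a regular solution of (1.1) and let $\mathcal M$ be a compact set of symmetric positive definite matrices. There is a neighborhood of $x_*$ such that, for every $x_0$ in this neighborhood and every $M_0\in\mathcal M$, the algorithm of Section 4.1 is well defined and $x_k\to x_*$ q-superlinearly. Only finitely many iterations are backtracked.*

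*If, in addition, $x_0$ is feasible or at least one iteration is full, then $M_k$ and $M_k^{-1}$ are bounded and $M_{k+1}\delta_k=\gamma_k^\ell$ for all large $k$.*

**Proof.** Feasible starting points are covered by Proposition 5.1. For the other ones, we follow the run up to its first full iteration.

*Initial backtracked iterations.* Let $N_1$ be an integer larger than $2\max_{\mathcal M}\Phi/\ln\kappa$. By Lemma 2.1 and (2.5), if $e_0$ is small, the matrices $M_0,\dots,M_{N_1}$ lie in a fixed compact set $\mathcal M'$ of positive definite matrices, and $e_k=O(e_0)$ for $k\le N_1$.

If an iteration $k<N_1$ is backtracked, then $s_k^\top Ls_k>\kappa q_k$ by Lemma 4.1. Also $M_{k+1}=\mathcal U(M_k,s_k,Ls_k)+O(e_0)$. Lemma 4.3 and the uniform continuity of $\Phi$ on compact sets give, for $e_0$ small,

$$\Phi(M_{k+1})\le\Phi(M_k)-\tfrac12\ln\kappa .$$

Since $\Phi\ge0$, one of the first $N_1$ iterations is not backtracked. We renumber the iterations so that the first such one has index $0$. Then $M_0\in\mathcal M'$, and $e_0$ is still as small as we wish.

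*Consecutive shortened iterations.* Suppose that the iterations $0,\dots,j-1$ are shortened. We claim that

$$K_i\le C_3^{\,i+1},\qquad e_i\le e_0^{(5/4)^i},\qquad 0\le i\le j, \tag{5.6}$$

where $C_3$ does not depend on $j$ or $e_0$.

Put $R_i=M_i-M_is_is_i^\top M_i/q_i$. By the form of the update, the same expression formed with $M_{i+1}$ and $s_i$ is also equal to $R_i$. If $x_i$ is close and iteration $i$ is shortened, then $s_{i+1}=s_i+\tilde O(e_i^{1/3})$. Together with (2.3) and (2.4), this gives

$$\|R_{i+1}\|\le\|R_i\|+1,\qquad \|M_{i+1}s_{i+1}\|\le\max(\|M_is_i\|,\|L\|)+1,$$

$$q_{i+1}\ge\eta q_i/2,\qquad \det M_{i+1}\ge\eta\det M_i .$$

On the other hand,

$$\|M_i\|\le\|R_i\|+\frac{\|M_is_i\|^2}{q_i},\qquad \|M_i^{-1}\|\le\frac{\|M_i\|^{n-1}}{\det M_i}.$$

As long as the preceding iterates are close, these inequalities yield the first bound in (5.6), with a constant $C_3$ determined by $\mathcal M'$, $L$, $\eta$, and $n$. Lemma 4.2 yields the second bound. Conversely, if $e_0$ is small enough, the two bounds imply $e_i\le K_i^{-p}$, whatever $i$ may be. The claim follows by induction.

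If all the iterations are shortened, then $e_{i+1}\le e_i^{5/4}$ for all $i$, and the convergence is q-superlinear.

*The first full iteration.* Otherwise, let $j$ be the first iteration that is not shortened. It is not backtracked, by our numbering if $j=0$ and by Lemma 4.2 if $j>0$. It is therefore full. From (5.6), (2.5), and (4.1), there is a constant $C_4$, independent of $j$ and $e_0$, such that

$$K_{j+1}\le C_4^{\,j+1},\qquad \max(e_{j+1},\tau_{j+1})\le C_4^{\,j+1}\,e_0^{(5/4)^j/3}.$$

Since $(j+1)^2=O((5/4)^j)$, we can take $e_0$ so small that the last quantity is at most $\exp(-C(j+1)^2\ln^2C_4)$ for every $j\ge0$. Proposition 5.1 then applies from $(x_{j+1},M_{j+1})$ and gives all the conclusions. □

The proof uses Step 3 only through Lemma 4.1 and condition (4.3). The theorem therefore also holds for the purely local method in which $\alpha_k=\bar\alpha_k$ for all $k$. The same observation gives a statement for runs started far from the solution.

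**Corollary 5.3.** *Suppose that the bound $\sigma_k\le\bar\sigma\varepsilon_k$ in Step 3 is replaced by $\sigma_k\to0$. If the iterates converge to a regular solution, and if $M_k$ and $M_k^{-1}$ are bounded, then the convergence is q-superlinear.*

**Proof.** Since $K_k$ is bounded and $\sigma_k\to0$, the proof of Lemma 4.1 is valid for all large $k$. Apply the proof of Theorem 5.2 from a sufficiently late iterate, with a compact set $\mathcal M$ containing all the matrices. □

We end with the cost of the test (4.1). It uses the derivatives at $x_k+d_k$, which are needed anyway when the iteration is full. A shortened iteration requires one more linearization, but it achieves $e_{k+1}\le e_k^{5/4}$. Since the errors eventually decrease, a given run of Theorem 5.2 reaches the accuracy $\epsilon$ with only $O(\ln\ln(1/\epsilon))$ additional linearizations.

## 6 Conclusion

Positive definiteness, the secant equation of the Lagrangian, and unit stepsizes cannot together guarantee q-superlinear convergence at a regular solution. The obstruction does not come from the BFGS formula or from the way it is corrected, since it occurs for every update and on runs where the curvature condition always holds with a wide margin. It disappears when the stepsizes are only asked to tend to one. With the line-search of Section 4, Powell's update gives local q-superlinear convergence from any positive definite initial matrix.

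These results have limits. The convergence theorem is local, and its neighborhood depends on the initial matrix. A shortened iteration gives up a more accurate point in order to protect the matrix, and we do not claim that this saves evaluations in practice. Finally, problem (3.1) is smooth but not analytic. We do not know whether an analytic problem can defeat all the update formulae on an open set of starting points.
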